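# The Price of Post-Processing: Optimal Private Entropy for the Gaussian and Laplace Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much secret randomness a discrete mechanism needs if it is an exact post-processing of the Gaussian or Laplace mechanism for every value of its public randomness. Let the noise have standard deviation $\sigma$ in each of $d$ coordinates. Allow the post-processing to increase the $\ell_\infty$ error bound by $r\ge\sigma$, where the bound must hold on every input in $\mathbb R^d$ with failure probability $\beta\le1/4$. Put $\kappa=\sigma\sqrt d/r$.

The optimal private entropy is $\Theta(\kappa+\kappa^2)$. It is $(\pi^2/2+o(1))\kappa^2$ nats when $\kappa\to\infty$, $r/\sigma\to\infty$ and $\beta\to0$. These bounds are attained by a rounding that takes $d^{1+o(1)}$ real-number operations, given access to public random tables. When $r/\sigma$ is at most polylogarithmic in $d$, a variant can be sampled exactly in the same time, with a matching number of secret bits.

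## 1 Introduction

A convenient way to obtain a discrete private mechanism is to round the output of a continuous one. Every privacy analysis of the continuous mechanism then carries over. Kalinin and Pagh (2026) showed that this can also save randomness. Their dithered mechanisms round each noisy coordinate to a publicly shifted grid and sample the rounded value directly. The secret randomness they need is governed by the entropy of the output given the shift.

For Laplace noise of scale $\lambda$ and $\ell_\infty$ error $\alpha>2\lambda\ln(d/\beta)$, they bound this entropy by $O(\frac{d\lambda}{\alpha}\log\frac\alpha\lambda)$. Their lower bound is one-dimensional, which leaves open how much can be gained by rounding coordinates jointly.

**Our contributions.** We answer this question for Gaussian and Laplace noise. The table shows the Laplace case, for $d\ge2$, $\beta\le1/4$ and $\alpha>2\lambda\ln(d/\beta)$.

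| | Kalinin and Pagh | Optimum over all post-processings |
|---|---|---|
| General $\alpha$ | $O\big(\frac{d\lambda}{\alpha}\log\frac\alpha\lambda\big)$ | $\Theta\big(\frac{d\lambda^2}{\alpha^2}+\frac{\sqrt d\,\lambda}{\alpha}\big)$ |
| $\beta=1/d$, $\alpha\sim4\lambda\ln d$ | $O\big(\frac{d\log\log d}{\log d}\big)$ | $\big(\frac{\pi^2}{4}+o(1)\big)\frac d{\ln^2d}$ nats |
| Entropy $o(1)$ | if $\alpha/\lambda=\omega(d\log d)$ | if and only if $\alpha/\lambda=\omega(\sqrt d)$ |

The lower bound covers every randomized post-processing that is accurate on all of $\mathbb R^d$, with unlimited public randomness and computation.

The upper bound comes from a construction that we call *tournament rounding*. It passes short weighted lists of candidate outputs up a binary tree, pruning them in a way that barely increases Fisher information. It is unbiased and runs in almost linear time in the real-number model. For $\alpha/\lambda$ polylogarithmic in $d$, which includes the second row, we also give an exact direct sampler for a finite-state variant.

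### 1.1 Related work

**Randomness complexity.** Canonne, Su and Vadhan (2025) initiated the study of the number of random bits needed for differential privacy. Ghentiyala, Kamath, Kumar and Manurangsi (2026) answer $d$ linear queries under pure privacy with optimal error and $O(\log d)$ random bits, using an analogue of the $K$-norm mechanism. Our lower bound shows that such savings are unavailable to post-processings of Laplace or Gaussian noise at their usual error. The one-dimensional lower bound of Kalinin and Pagh holds for general private mechanisms, whereas ours uses the post-processing structure.

**Rounding in high dimensions.** Building on Raz (2008), Kindler, O'Donnell, Rao and Wigderson (2008) gave a shared-randomness rounding with bounded $\ell_\infty$ error that separates two points with probability at most proportional to their Euclidean distance. We take the squared-cosine kernel from that work. Their procedure needs exponential time, and Hopkins et al. (2024) relate the search for efficient versions to replicable statistics. Proposition 7 gives an efficient version as a by-product.

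**Channel simulation.** Zamir and Feder (1992) related the entropy of dithered quantizers to mutual information. Li and El Gamal (2018) did so for general channels through the Poisson functional representation. If running time is ignored, their theorem and the squared-cosine kernel already lead to the main term of our upper bound for large $\kappa$. Our Lemma 8 is a variant of their argument suited to small mutual information.

Soft selection among Poisson points appears in Liu, Chen, Özgür and Li (2024), and merging weighted samples along a tree appears in Lindsten et al. (2017). Our addition is the pruning rule and its analysis. Our lower bound is related to the comparison of Fisher and mutual information by Barnes and Özgür (2021).

## 2 Background

Entropies are in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Post-processing.** Let $N\in\mathbb R^d$ have independent centered coordinates of variance $\sigma^2$, either all Gaussian or all Laplace. In the Laplace case $\sigma=\sqrt2\lambda$. Let $U$ denote public randomness. A *rounding* $Q_U$ is a possibly randomized map from $\mathbb R^d$ to a countable subset of $\mathbb R^d$, which may depend on $U$. On a query value $x\in\mathbb R^d$ we release
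$$\mathcal M_U(x)=Q_U(x+N).$$
For every fixed $U$, this has all the privacy guarantees of $x+N$.

**Accuracy.** The mechanism is $(\alpha,\beta)$-*accurate* if $\Pr[\|\mathcal M_U(x)-x\|_\infty>\alpha]\le\beta$ for every $x\in\mathbb R^d$, where the probability includes $U$. Define $\alpha_0$ by $\Pr[\|N\|_\infty>\alpha_0]=\beta$. Throughout,
$$0<\beta\le\tfrac14,\qquad \alpha=\alpha_0+r,\qquad r\ge\sigma,\qquad \kappa=\sigma\sqrt d/r .$$
For Laplace noise, $\alpha_0=\lambda\ln(d/\beta)-O(\lambda)$, so $r\ge\alpha/2$ in the table.

**Randomness complexity.** Following Kalinin and Pagh, the *private entropy* is
$$H(\mathcal M)=\sup_x\ \mathbb E_U\big[H(\mathcal M_U(x))\big].$$
An exact sampler for a distribution of entropy $H$ uses at least $H/\ln2$ fair bits in expectation (Knuth and Yao, 1976). The interval algorithm uses $H/\ln 2+O(1)$ bits to sample a sequence of joint entropy $H$ from its successive conditional probabilities (Han and Hoshi, 1997).

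**Running time.** We count operations on real numbers, including elementary functions, the distribution function of the noise, and lookups in public random tables.

## 3 Tournament Rounding

**Conceptual description.** Each coordinate of the noisy vector $y$ proposes its two neighboring grid points, with weights that vary smoothly in $y$. Choosing between them separately in each coordinate would create $d$ decisions that the noise can overturn. We instead postpone these decisions. Each node of a binary tree forms all pairs of its children's proposals and prunes them to a short list, whose weights still vary continuously. One choice at the root then almost always determines all the others.

**Algorithm details.** Set
$$\eta=(\ln\ln(d+15))^{-1/2},\qquad n=\lceil (r/\eta\sigma)^2\rceil,\qquad b=\min\{d,n\},$$
$$\Lambda=C_0\sqrt{\ln(2b)/\eta},\qquad B=\lceil e^\Lambda n^2\rceil,$$
where $C_0$ is a large absolute constant. Split the coordinates into $\lceil d/n\rceil$ blocks of size at most $b$. Each block has its own balanced binary tree and independent randomness. The pruning window is
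$$\rho(v)=\Big(\frac\Lambda\pi\sin\frac{\pi(v+1)}\Lambda\Big)^4\quad\text{for }0\le v\le\Lambda-1,$$
and $\rho(v)=0$ for larger $v$.

> **Algorithm 1: Tournament rounding of one block.**
>
> *Public randomness.* Each leaf $i$ has a uniform dither $\gamma_i\in[0,1)$. Each internal node has a *table*: for every pair in $[B]^2$, an independent unit-rate Poisson process on $(0,\infty)$ whose points carry independent uniform *labels* in $[B]$. The root also has independent $\mathrm{Exp}(1)$ *clocks* $E_1,\dots,E_B$.
>
> *Upward pass.* Each node $\nu$ computes a distribution $q_\nu$ on its *candidates*, and the induced distribution $p_\nu$ on their labels.
>
> 1. The candidates of leaf $i$ are the points $z=r(m+\gamma_i)$, $m\in\mathbb Z$, labeled 1 or 2 by the parity of $m$. Put $q_i(z)=\cos^2\frac{\pi(z-y_i)}{2r}$ if $|z-y_i|<r$, and $q_i(z)=0$ otherwise.
> 2. The candidates of an internal node are the points of its table. Let point $j$ have position $T_j$ in the process of the pair $c_j$. Let $p$ be the product of the children's label distributions. Put
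> $$t_j=\frac{T_j}{p(c_j)},\qquad v_j=\ln\frac{t_j}{\min_k t_k},\qquad q_\nu(j)\propto\frac{\rho(v_j)}{t_j}.$$
>
> *Downward pass.*
>
> 3. Ask the root for the label $L=\arg\min_\ell E_\ell/p_{\rm root}(\ell)$.
> 4. A node asked for a label draws a candidate from $q_\nu$ conditioned on that label. A leaf outputs its candidate. An internal node that draws $j$ asks its children for the two labels in $c_j$.

A candidate is *live* if it has positive weight. The *transcript* $A$ lists the candidates drawn at all nodes. Let $V$ consist of the dithers and tables, but not the clocks, and put $f_a(y)=\Pr[A=a\mid y,V]$.

**Noise distribution.** Averaged over the public randomness, pruning does not change the distribution of the output.

**Lemma 1.** *Tournament rounding moves every coordinate by less than $r$. For fixed $y$, the coordinates of $Q_U(y)-y$ are independent with density $\frac1r\cos^2\frac{\pi w}{2r}$ on $[-r,r]$. The expected running time is $O(de^{2\Lambda})=d^{1+o(1)}$. The parts of the tables that can ever be read have expected size polynomial in $d$ and $B$.*

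Hence the mechanism is unbiased and $(\alpha_0+r,\beta)$-accurate.

**Randomness complexity.** A leaf has Fisher information $\pi^2/r^2$ about $y_i$. The main lemma says that the whole transcript has hardly more, even when the tables are known. Write $\Gamma=(1+C\Lambda^{-2})^{\lceil\log_2b\rceil}$. We choose $C_0$ so that $\Lambda\ge4$ and $\Gamma\le1+\eta$.

**Lemma 2.** *For every $y$, direction $u$ and coordinate $i$,*
$$\mathbb E_V\sum_a\frac{(\partial_uf_a)^2}{f_a}\le\Gamma\,\frac{\pi^2\|u\|_2^2}{r^2},\qquad \mathbb E_V\sum_a\frac{|\partial_if_a|^{5/2}}{f_a^{3/2}}\le\frac{C\,\Gamma}{r^{5/2}} .$$

The loss per level is quadratic in $1/\Lambda$. This is why lists of size $e^\Lambda=d^{o(1)}$ suffice.

**Theorem 3.** *For Gaussian or Laplace noise and every $r\ge\sigma$, tournament rounding satisfies*
$$H(\mathcal M)\le\frac{\pi^2}2\kappa^2\Big(1+C\eta+C(\sigma/r)^{1/6}\Big)+C\kappa. \tag{1}$$

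The proofs are in Appendix B.

**Direct sampling.** To save random bits, the sampler must avoid generating $N$. After the lists are truncated and their weights rounded, the output probabilities can be computed by dynamic programming. Appendix C proves the following.

**Theorem 4.** *Suppose $1\le r/\sigma\le(\ln d)^{O(1)}$. There is a rounding $\tilde Q_U$ that moves every coordinate by less than $r$, and an algorithm that, given $x$ and $U$, samples exactly from the law of $\tilde Q_U(x+N)$. For every $x$, in expectation over all randomness, it takes time $d^{1+o(1)}$ and uses at most $\mathcal H/\ln2+O(1)$ private bits. Here $\mathcal H$ is the right side of (1) with a larger $C$.*

**Lower bound.** Appendix A shows that these bounds are optimal.

**Theorem 5.** *Let $\beta\le1/4$ and $r\ge\sigma$. Every $(\alpha_0+r,\beta)$-accurate post-processing of the Gaussian or Laplace mechanism satisfies*
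$$H(\mathcal M)\ge c(\kappa+\kappa^2).$$
*If $\kappa\to\infty$ and $r/\sigma\to\infty$, then $H(\mathcal M)\ge(1-\beta-o(1))\frac{\pi^2}2\kappa^2$.*

The proof shows that an accurate output must be correlated with the noise, and that this correlation requires entropy. Applying the theorem with $d=1$ to each coordinate shows that coordinatewise roundings need entropy $\Omega(d\sigma/\alpha)$. Joint rounding is therefore necessary for the improvement in the table.

**Public randomness.** The dithered mechanisms use a short public seed. We can match this non-constructively, giving up exact unbiasedness.

**Proposition 6.** *There is a list of $(2dr/\sigma)^{O(1)}$ values of $U$ such that (1) holds, with a larger $C$, when $U$ is uniform on the list. The mechanism remains $(\alpha_0+r,\beta)$-accurate.*

**Stability.** Lemma 2 also gives the guarantee of Kindler et al., up to a constant factor and a small additive term.

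**Proposition 7.** *Let $\delta\in(0,1)$. Run Algorithm 1 on a single block of $d$ coordinates, with $\Lambda=C_0\sqrt{\ln 2d}$ and $B=\lceil de^\Lambda/\delta\rceil$. It takes expected time $de^{O(\sqrt{\ln 2d})}$, and for all $y,y'$,*
$$\Pr[Q_U(y)\ne Q_U(y')]\le 7\|y-y'\|_2/r+\delta .$$

## 4 Conclusion and Future Directions

For excess $\ell_\infty$ error $r\ge\sigma$, inheriting privacy from Gaussian or Laplace noise by post-processing costs $\Theta(\kappa+\kappa^2)$ private entropy. An optimal rounding can be evaluated in almost linear time.

The gains are asymptotic, and we do not claim that tournament rounding is faster than dithering in practice. Two questions remain. Our exact direct sampler is efficient for polylogarithmic $r/\sigma$, and we do not know how to extend it to polynomially large $r/\sigma$. We also do not determine the leading constant when $\kappa$ stays bounded.

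## A Lower Bound

We prove Theorem 5. Scale so that $\sigma=1$, and write $H=H(\mathcal M)$. By Jensen's inequality, every event $\mathcal E$ of positive probability and every random variable $F$ satisfy
$$\mathbb E[F\mid\mathcal E]-\ln\mathbb Ee^F\le\ln(1/\Pr[\mathcal E]). \tag{2}$$

**A flat prior.** Let $Z=Q_U(Y)$ and $W=Z-Y$, where $Y=X+N$. The error is $Z-X=W+N$. We use two laws.

- Under $P$, the input $X$ is uniform on $[-R,R]^d$ and independent of $N$.
- Under $P'$, the vector $Y$ is uniform on that cube and independent of $N$. Then $W$ is independent of $N$.

Their total variation distance is at most $\mathbb E\|N\|_1/2R$. Every function that we transfer between them is bounded by a multiple of $1+\|N\|_1$, so its two expectations differ by $o(1)$ as $R\to\infty$. We take this limit first and omit these terms.

**Most coordinates move little.** Fix $t\ge0$ and $\epsilon\in(0,1)$. Let $G$ be the event that $|W_i|>r+t$ for at most $\epsilon d$ coordinates. Put $\pi_t=\Pr[N_1>\alpha_0-t]$.

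A union bound gives $\pi_0\ge\beta/2d$. Both noise laws have hazard rate at least $1/2$ on $[0,\infty)$, so $\pi_t\ge\frac12\min\{1,e^{t/2}\beta/d\}$. Under $P'$, given any $W$ outside $G$, the error exceeds $\alpha$ with probability at least $1-e^{-\epsilon d\pi_t}$. Since $1/(1-e^{-s})\le1+1/s$, accuracy implies
$$P'(G^c)\le\beta+\frac2\epsilon\max\{\beta/d,\ e^{-t/2}\}. \tag{3}$$

**The order of magnitude.** Take $t=3$ and $\epsilon=3/4$. Then $P'(G)\ge1/12$, so in expectation at least $d/48$ coordinates have $|W_i|\le4r$.

Let $\zeta$ be the vector of signs of $N$, and let $\tau$ clip each coordinate to $[-5r,5r]$. Under $P'$,
$$\mathbb E[\zeta_i\,\tau(W_i+N_i)\mid W]=\tfrac12\,\mathbb E\big[\tau(W_i+|N_i|)-\tau(W_i-|N_i|)\mid W\big].$$
This is always nonnegative, and it is at least $\mathbb E\min\{|N_1|,1\}$ when $|W_i|\le4r$. Therefore
$$\mathbb E\langle\zeta,\tau(Z-X)\rangle\ge cd. \tag{4}$$

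Now work under $P$ and condition on $(X,U)$. Let $p_z=\Pr[Z=z]$, let $h$ be the entropy of this distribution, and put $m_z=\mathbb E[\zeta\,\mathbf 1_{Z=z}]$. The conditional expectation of the inner product in (4) is at most $5r\sqrt d\sum_z\|m_z\|_2$.

Apply (2) with $F=\langle m_z/p_z,\zeta\rangle$, using $\ln\mathbb Ee^{\langle\theta,\zeta\rangle}\le\|\theta\|_2^2/2$. This gives the standard level-one inequality
$$\|m_z\|_2\le p_z\sqrt{2\ln(1/p_z)}.$$
By concavity, $\sum_z\|m_z\|_2\le\sqrt{2h}$. Moreover, $\sum_zm_z=0$ and at most one $p_z$ exceeds $1/2$. Hence also
$$\sum_z\|m_z\|_2\le2\sum_{p_z\le1/2}p_z\sqrt{2\ln(1/p_z)}\le4h .$$
Averaging over $(X,U)$ and comparing with (4) gives $c\kappa\le\min\{\sqrt{2H},4H\}$. This proves the first claim.

**The constant.** Fix $\delta\in(0,1)$ and put $\omega=\pi/(1+2\delta)$. Choose a bounded function $\varphi$ with two bounded continuous derivatives such that $\varphi(w)=\omega\tan(\omega w/2)$ for $|w|\le1+\delta$. On that interval,
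$$\varphi'-\varphi^2/2=\omega^2/2 .$$

Define $G$ with $t=\delta r$, and put $\theta_i=\mathbf 1_G\,\varphi((Z_i-X_i)/r)/r$. Let $\chi(\theta)=\ln\mathbb Ee^{\theta N_1}$, which equals $\theta^2/2+O(\theta^4)$ near zero.

Under $P$ and given $(X,U)$, the vector $\theta$ is constant on each atom of $(Z,\mathbf 1_G)$. Apply (2) to each atom with $F=\langle\theta,N\rangle$ for that constant, and average. For large $r$ this gives
$$H+\ln2\ge\sum_i\mathbb E[\theta_iN_i-\chi(\theta_i)].$$
We evaluate the right side under $P'$. Given $W$, Taylor expansion in $N_i$ shows that the $i$th term is
$$\frac{\mathbf 1_G}{r^2}\Big[(\varphi'-\varphi^2/2)(W_i/r)+O_\delta(1/r)\Big].$$
On $G$, all but $\epsilon d$ coordinates have $|W_i/r|\le1+\delta$. Hence
$$H+\ln2\ge P'(G)\,\kappa^2\big(\omega^2/2-O_\delta(\epsilon+1/r)\big).$$
If $\kappa,r\to\infty$, then $d\to\infty$, and (3) gives $P'(G)\ge1-\beta-o(1)$. Letting $\epsilon\to0$ and then $\delta\to0$ completes the proof. ∎

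## B Properties of Tournament Rounding

### B.1 One node

Let $f^\nu$ be the law of the transcript in the subtree of $\nu$ when $\nu$ is asked for a label drawn from $p_\nu$. For an internal node, let $F$ be the product of these laws at its two children. If $a$ is a pair of child transcripts with labels $c_j$, then
$$f^\nu_{(j,a)}=\frac{q_\nu(j)}{p(c_j)}F_a=\frac{\rho(v_j)}{T_j\,\Sigma}\,F_a,\qquad \Sigma=\sum_k\frac{\rho(v_k)}{t_k}. \tag{5}$$

**Regularity.** Fix the table and regard $p$ as a point of the simplex. Each $1/t_j$ is linear in $p$. The minimum $t_*=\min_kt_k$ is at most the sum of the first positions of the $B^2$ processes. A live point has $T_j\le e^\Lambda t_*$, so only finitely many points are ever live.

Also, $\rho(v_j)$ is a Lipschitz function of $t_*/t_j\in[0,1]$, and $\Sigma\ge\rho(0)/t_*$. Thus $q_\nu(j)$ and the factor multiplying $F_a$ in (5) are Lipschitz in $p$. By induction, each $f_a$ is a compactly supported Lipschitz function of $y$.

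At any fixed $y$, almost surely all minima are unique and no candidate is at an endpoint of its window. So the live candidates are the same throughout a neighborhood of $y$, and all $f_a$ are smooth there.

**Poisson description.** Fix $y$ and all randomness below $\nu$. Attach to each point $j$ with $p(c_j)>0$ an independent sample $a_j$ from $F$ conditioned on the labels $c_j$. Number these points so that $t_1<t_2<\cdots$.

The rescaled process of a pair $c$ has rate $p(c)$. Hence $(t_j)$ is a unit-rate Poisson process, and the marks $a_j$ are independent samples from $F$, independent of $(t_j)$. A sample from $f^\nu$ is $(J,a_J)$ with $J\sim q_\nu$. The weights $q_\nu$ depend only on $(t_j)$. This has three consequences.

**(a)** Averaged over the table of $\nu$, the pair $a_J$ has law $F$.

**(b)** Given $y$ and the public randomness in the subtree of $\nu$, excluding the clocks, the candidate actually drawn at $\nu$ has law $q_\nu$. This follows by applying (a) at each ancestor. In particular, that candidate is independent of the labels in the table of $\nu$.

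**(c)** Given $t_1$, the number of live candidates is $1+\mathrm{Poisson}(t_1(e^{\Lambda-1}-1))$. Unconditionally it is geometric with mean $e^{\Lambda-1}$.

**Proof of Lemma 1.** Only live candidates are drawn, so each coordinate moves by less than $r$. By (a), given the dithers, the output has law $\bigotimes_iq_i$. Averaging over the dithers gives the stated density.

A node reads the first point of each pair with $p(c)>0$, finds $t_*$, and reads on to collect the live points. By (c) and the independence of the two subtrees, this takes expected time $O(e^{2\Lambda})$. The bound on $t_*$ above bounds the table size. ∎

### B.2 Proof of Lemma 2

Put $\psi=\rho'/\rho$ and $\Psi=\psi(v_J)\mathbf 1_{J\ne1}$. We first show that
$$|\mathbb E\Psi|\le C\Lambda^{-5},\qquad \mathbb E|\Psi|^k\le C\Lambda^{-k}\quad(1\le k\le3). \tag{6}$$

Given $t_1=t$, the values $v_j$ for $j\ge2$ form a Poisson process of intensity $te^v\,dv$ on $(0,\infty)$. We have $q_\nu(j)=e^{-v_j}\rho(v_j)/S$, where
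$$S=\rho(0)+\sum_{j\ge2}e^{-v_j}\rho(v_j).$$
Note that $c\le\rho(0)\le1$, $\rho(v)\le(v+1)^4$ and $|\rho'(v)|\le4(v+1)^3$. The summands are therefore bounded by an absolute constant. Their sum has mean $t\int\rho\asymp t\Lambda^5$. By the Chernoff bound, it is below half its mean with probability at most $e^{-ct\Lambda^5}$. Hence
$$\mathbb E[S^{-2}\mid t]\le C(t\Lambda^5)^{-2}.$$

Next, $\mathbb E[\Psi\mid t]=\mathbb E[S'/S\mid t]$ with $S'=\sum_{j\ge2}e^{-v_j}\rho'(v_j)$. This sum has mean $-t\rho(0)$ and variance $t\int e^{-v}\rho'^2\le Ct$. Cauchy–Schwarz gives $|\mathbb E[\Psi\mid t]|\le C(1+t^{-1/2})\Lambda^{-5}$. Averaging over $t\sim\mathrm{Exp}(1)$ proves the first bound in (6).

For the second, adding a point only increases $S$. The Mecke formula for Poisson processes therefore gives
$$\mathbb E[|\Psi|^k\mid t]\le t\,\mathbb E[S^{-1}\mid t]\int\rho|\psi|^k\le C\Lambda^{-5}\Lambda^{5-k},$$
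where we used $\psi(v)=\frac{4\pi}\Lambda\cot\frac{\pi(v+1)}\Lambda$.

**One level.** Differentiate in a fixed direction. Call $s$ a *score* of a distribution if it equals the logarithmic derivative up to an additive constant. Let $s$ be a score of $F$. Its conditional mean $\bar s$ given the two labels is a score of $p$. Hence $\partial v_j=\bar s(a_1)-\bar s(a_j)$, and (5) shows that
$$s'=s(a_J)+\Psi\cdot\big(\bar s(a_1)-\bar s(a_J)\big) \tag{7}$$
is a score of $f^\nu$.

Let $2\le k\le3$ and $M=\mathbb E_F|s|^k$, so that also $\mathbb E_F|\bar s|^k\le M$. Given $(t_j)$ and $J\ne1$, the marks $a_1$ and $a_J$ are independent samples from $F$. Apply
$$|w+e|^k\le|w|^k+k|w|^{k-2}we+C(|w|^{k-2}e^2+|e|^k)$$
to (7), and use Hölder's inequality. This gives
$$\mathbb E\big[|s'|^k\mid (t_j),J\big]\le M+\Psi M'+C(\Psi^2+|\Psi|^k)M .$$
Here $M'$ does not depend on $(t_j)$ or $J$, and $|M'|\le2kM$. The inequality also holds when $J=1$. By (6),
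$$\mathbb E|s'|^k\le(1+C\Lambda^{-2})\,\mathbb E_F|s|^k. \tag{8}$$

**The whole tree.** At leaf $i$, the logarithmic derivative in $y_i$ is $\frac\pi r\tan\frac{\pi(z-y_i)}{2r}$. Under the squared-cosine density, its second moment is $\pi^2/r^2$. Its absolute moment of order $5/2$ is $Cr^{-5/2}$.

Fisher information is the variance of any score, and it adds over products. Applying (8) with $k=2$ to the centered score at each node proves the first inequality of the lemma.

For the second, only one child of each ancestor of leaf $i$ depends on $y_i$. Iterate (8) with $k=5/2$ along this path without centering. Centering once at the root costs a factor of at most $2^{5/2}$. ∎

### B.3 Two entropy lemmas

**Lemma 8.** *Let $p(Y)$ be a random distribution on $[B]$, independent of the clocks $E$. Let $L=\arg\min_\ell E_\ell/p_\ell(Y)$ and $I=I(L;Y)$. Then $H(L\mid E)\le I+2\sqrt I$.*

*Proof.* Put $\bar p=\mathbb Ep(Y)$, $u_\ell=E_\ell/\bar p_\ell$ and $u_*=\min_\ell u_\ell$. Given $Y$, the label $L$ has law $p(Y)$. Both $E_L/p_L(Y)$ and $u_*$ are $\mathrm{Exp}(1)$ variables. Hence
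$$\mathbb E\ln(u_L/u_*)=\mathbb E\ln(p_L(Y)/\bar p_L)=I .$$
For $\delta>0$, bound the entropy by the cross-entropy with the distribution proportional to $u_\ell^{-1-\delta}$:
$$H(L\mid E)\le(1+\delta)I+\mathbb E\ln\sum_\ell(u_*/u_\ell)^{1+\delta}.$$
The $u_\ell$ can be extended to a unit-rate Poisson process with first point $u_*$. So the sum has mean at most $1+\mathbb E\int_{u_*}^\infty(u_*/u)^{1+\delta}du=1+1/\delta$. Thus $H(L\mid E)\le I+\delta I+1/\delta$. Optimizing $\delta$ proves the claim. ∎

For $f\ge0$ on $\mathbb R$, write $J_k(f)=\int|f'|^k/f^{k-1}$. Let $\mu$ be the density of $N_1$.

**Lemma 9.** *Let $f\ge0$ be Lipschitz and compactly supported, let $g=f*\mu$, and let $0<\epsilon\le1/2$. Then*
$$\int f\ln f-\int g\ln g\le(1+\epsilon)\frac{\sigma^2}2J_2(f)+2\Big(\frac{\sigma J_1(f)}\epsilon\Big)^{1/5}\big(\sigma^{5/2}J_{5/2}(f)\big)^{4/5}.$$

*Proof.* For Gaussian noise, Gross's logarithmic Sobolev inequality states that
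$$(f\ln f)*\mu-g\ln g\le\tfrac{\sigma^2}2\,(f'^2/f)*\mu$$
at every point. Integrating proves the claim.

For Laplace noise, scale so that $\lambda=1$ and $\sigma^2=2$. Then $f-g=-g''$. Put $f_\theta=(1-\theta)g+\theta f$. Differentiating in $\theta$ and integrating by parts gives
$$\int f\ln f-\int g\ln g=\int_0^1\!\!\int(f-g)\ln f_\theta\,dx\,d\theta=\int_0^1\!\!\int\frac{g'f_\theta'}{f_\theta}\,dx\,d\theta .$$
The boundary terms vanish because $g$ is a decaying exponential on each side of the support of $f$. Each $J_k$ is convex and translation invariant, so $J_k(g)$ and $J_k(f_\theta)$ are at most $J_k(f)$.

Let $D=\{f<(1-\epsilon)g\}$. Outside $D$ we have $f_\theta\ge(1-\epsilon)g$. Cauchy–Schwarz bounds that part of the inner integral by $(1-\epsilon)^{-1/2}J_2(f)\le(1+\epsilon)J_2(f)$.

On $D$, write the integrand as $g\cdot(g'/g)(f_\theta'/f_\theta)$ and use $g\le f_\theta/(1-\theta)$. Hölder's inequality bounds this part by
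$$\Big(\int_Dg\Big)^{1/5}J_{5/2}(f)^{4/5}(1-\theta)^{-2/5}.$$
Finally, $\epsilon\int_Dg\le\|f-g\|_1\le J_1(f)$, and $\int_0^1(1-\theta)^{-2/5}d\theta<2$. ∎

### B.4 Proof of Theorem 3

Fix $x$ and a block of size $b'$. Put $I=I(A;N\mid V)$.

**Reduction to mutual information.** We have $H(A\mid U)\le H(L\mid U)+H(A\mid L,V)$. By Lemma 8 and concavity, the first term is at most $I(L;N\mid V)+2\sqrt I$. The second equals $I(A;N\mid L,V)+H(A\mid L,V,N)$.

The last entropy is the sum of the expected entropies of the draws in step 4. At a leaf, the label determines the candidate. At an internal node, the entropy is at most the number of other live candidates that share the label of the drawn one. By (b) and (c), this number has mean at most $e^\Lambda/B$. Thus
$$H(A\mid U)\le I+2\sqrt I+b'e^\Lambda/B. \tag{9}$$

**Bounding the mutual information.** The $N_i$ are independent, so $I\le\sum_iI(A;N_i\mid N_{-i},V)$. Fix $N_{-i}$, regard $f_a$ as a function of $y_i$, and put $g_a=f_a*\mu$. The $i$th term is then
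$$\mathbb E_V\sum_a\big[(f_a\ln f_a)*\mu-g_a\ln g_a\big](x_i).$$

Group the transcripts by their grid index $m$ at leaf $i$. Within a group, the law of the family $f_a(r(m+\gamma_i)+\cdot)$ depends on neither $m$ nor $\gamma_i$. Indeed, exchanging the leaf's two labels preserves the law of its parent's table. So for any map $\Phi$ from functions to nonnegative functions that commutes with translations,
$$\mathbb E_V\sum_a\Phi(f_a)(x_i)=\frac1r\,\mathbb E_V\sum_{a:\,m=0}\int\Phi(f_a). \tag{10}$$

Apply (10) to the bracket above, which is nonnegative by Jensen's inequality. Its integral is the left side of Lemma 9.

Apply (10) also to $\Phi(f)=|f'|^k/f^{k-1}$. By Lemma 2, the resulting averages of $J_2$ and $J_{5/2}$ are at most $\Gamma\pi^2/r^2$ and $Cr^{-5/2}$. By Cauchy–Schwarz, the average of $J_1$ is at most $C/r$. Lemma 9 with $\epsilon=\frac12(\sigma/r)^{1/6}$, followed by Hölder's inequality, now gives
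$$I\le\frac{\pi^2b'\sigma^2}{2r^2}\big(1+\eta+C(\sigma/r)^{1/6}\big).$$

**Summing over blocks.** There are at most $1+\eta^2\kappa^2$ blocks. By Cauchy–Schwarz, the square-root terms in (9) add up to at most $C\kappa\sqrt{1+\eta^2\kappa^2}\le C(\kappa+\eta\kappa^2)$. The last terms add up to at most $d/n^2\le\eta^2\kappa^2$. The transcripts determine the output, so (1) follows. ∎

### B.5 Proof of Proposition 6

Let $h_U(x)=H(\mathcal M_U(x))$. This function has period $2r$ in each coordinate. It is at most $Cd$, because each output coordinate lies on a grid of width $r$ and has variance $O(r^2)$.

Suppose $\|x-x'\|_1\le\delta\sigma$ with $\delta\le1$. We can couple the noisy vectors, and hence the outputs $Z,Z'$, to agree with probability at least $1-\delta$. By Cauchy–Schwarz, the integer $(Z_i-Z_i')/r$ has mean absolute value $O(\sqrt\delta)$. Its entropy is therefore $O(\delta^{1/3})$. It follows that $|h_U(x)-h_U(x')|\le Cd\delta^{1/3}$.

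Take $\delta=(\kappa/d)^3$. One period has a $\delta\sigma$-net in $\ell_1$ of size $(2dr/\sigma)^{O(d)}$. By Hoeffding's inequality and a union bound, some list of $O(d^3\kappa^{-2}\ln(2dr/\sigma))$ values of $U$ has average within $\kappa$ of $\mathbb E_Uh_U$ on the net. Its average is then within $C\kappa$ everywhere. Accuracy holds for each value of $U$ by Lemma 1. ∎

### B.6 Proof of Proposition 7

Compare a run of Algorithm 1 with a second run that uses the same public randomness but other candidate distributions $\tilde q_\nu$. Assume that at each internal node, $\tilde q_\nu$ has expected support size at most $e^\Lambda$. Assume also that its only dependence on $U$ is through the randomness below $\nu$ and the unlabeled points of $\nu$.

The transcripts agree if the root labels agree and each candidate in $A$ is the only candidate with its label that is live in the second run. For root distributions $p,\tilde p$, the clocks select $\ell$ in both runs with probability at least $\min\{p_\ell,\tilde p_\ell\}/\sum_k\max\{p_k,\tilde p_k\}$. So the root labels differ with probability at most $2d_{\rm TV}(p,\tilde p)$. By (b), a label collision at a given node has probability at most $e^\Lambda/B$. Therefore
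$$\Pr[A\ne\tilde A]\le2\,\mathbb E\,d_{\rm TV}(p_{\rm root},\tilde p_{\rm root})+\Pr[\mathcal D]+be^\Lambda/B, \tag{11}$$
where $\mathcal D$ is the event that some candidate in $A$ is not live in the second run.

Let the two runs have inputs $y$ and $y'$. The event $\mathcal D$ implies $f_A(y')=0$. So the first two terms total at most $3\,\mathbb E\,d_{\rm TV}(f(y),f(y'))$. Integrate along the segment from $y$ to $y'$ and use Cauchy–Schwarz with Lemma 2, whose proof holds for any block size and any $B\ge2$. This gives
$$\mathbb E\,d_{\rm TV}(f(y),f(y'))\le\frac{\pi\sqrt\Gamma}{2r}\|y-y'\|_2 .$$
Since $\Gamma\le2$ and $3\pi/\sqrt2<7$, the proposition follows. ∎

## C Sampling Algorithm

We prove Theorem 4. Under its hypothesis, $\ln n=O(\ln\ln d)$ and $\Lambda=O((\ln\ln d)^{3/4})$.

**A finite-state rounding.** Put $\epsilon=(2n)^{-C_1}$ for a large constant $C_1$. Let $K=\lceil e^\Lambda\ln(1/\epsilon)\rceil$ and $K'=\lceil K/\epsilon\rceil$. Define $\tilde Q_U$ by adding three operations after each node computes its candidate distribution:

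1. At an internal node, keep at most $K$ live candidates, those with the smallest $t_j$, breaking ties by position.
2. Round each remaining probability up to a multiple of $1/K'$.
3. Renormalize, and call the result $\tilde q_\nu$.

This is again a rounding, so $\tilde Q_U(x+N)$ is an exact post-processing. It moves every coordinate by less than $r$.

Call the label distribution of a node its *state*. A state is described by at most $K$ pairs consisting of a label and an integer in $[K']$. Since $K\ln(BK'+1)=(\ln d)^{o(1)}$, there are $d^{o(1)}$ states.

**Its entropy.** Fix $y$ and let $\Delta_\nu=\mathbb E\,d_{\rm TV}(q_\nu,\tilde q_\nu)$. By (c), the three operations change a distribution by at most $2\epsilon$ in expected total variation.

Formula (7) also applies along a line segment of pair distributions $p$, with $s=\bar s=\partial\ln p$. Together with (6), it gives $\mathbb E\|\partial q_\nu\|_1\le C\|\partial p\|_1$. Integrating along the segment yields
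$$\Delta_\nu\le C(\Delta_{\nu_0}+\Delta_{\nu_1})+2\epsilon,$$
where $\nu_0,\nu_1$ are the children. Hence $\Delta_\nu\le(2n)^C\epsilon$ at every node.

By (b), $\Pr[\mathcal D]\le\sum_\nu\Delta_\nu$ in (11). For large $C_1$, the two roundings therefore disagree on a block with probability at most $2/n$. Their outputs differ by at most one grid step in each coordinate. So the entropy of a block increases by at most $\ln2+(2/n)\,b\ln3=O(1)$. The total increase is $O(1+\eta^2\kappa^2)$.

**Computing probabilities.** The sampler first draws the integers $\lfloor N_i/r+1/2\rfloor$. Because the noise has exponential tails, their total entropy is $O(d\sigma^3/r^3)=O(\kappa^2\sigma/r)$. Given these integers, the $y_i$ are independent and each lies in a known interval of length $r$. On that interval, $\tilde q_i$ is piecewise constant with $O(K')$ pieces. The probabilities of the pieces are given by the distribution function of the noise.

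Now prescribe the outputs at some leaves of a block. Let $\Pi_\nu(\omega,\ell)$ be the probability that $\nu$ has state $\omega$ and, when asked for $\ell$, produces the prescribed outputs in its subtree. Set it to zero if $\ell$ has weight zero in $\omega$. At a leaf, it is a sum over the pieces. The two subtrees of an internal node use independent noise and independent draws, so
$$\Pi_\nu(\omega,\ell)=\sum_{(\omega_0,\omega_1)\mapsto\omega}\ \sum_j\tilde q_\nu(j\mid\ell;\omega_0,\omega_1)\,\Pi_{\nu_0}(\omega_0,c_{j,0})\,\Pi_{\nu_1}(\omega_1,c_{j,1}).$$
The outer sum is over pairs of child states that produce $\omega$, and $c_j=(c_{j,0},c_{j,1})$.

The probability of the prescribed outputs is $\sum_\omega \Pi_{\rm root}(\omega,L(\omega))$, where $L(\omega)$ is the label that the clocks select in state $\omega$. One such evaluation takes time $d^{o(1)}$.

**Sampling.** Each coordinate now has at most three possible outputs. Thus $O(d)$ evaluations give all the successive conditional probabilities. Run the interval algorithm once on the whole sequence, consisting of the $d$ integers followed by the $d$ outputs. The sample is exact and the expected time is $d^{1+o(1)}$. The expected number of private bits is at most the joint entropy divided by $\ln2$, plus $O(1)$. By Theorem 3 and the two corrections above, this is at most $\mathcal H/\ln2+O(1)$. ∎
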